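# How many bandwidths does a jump-preserving estimator need? Exact rates with covariates missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jump-preserving smoother estimates a discontinuous regression function at each point from kernel sums centred at that point, without first locating the jumps. We determine how accurate such a procedure can be when it uses $k$ bandwidths fixed in advance. The sums may be combined by any rule and may carry inverse probability weights for covariates missing at random. The kernels have compact support and are polynomial near the origin on each side. Consider $\beta$-Hölder curves with finitely many separated jumps in level, Gaussian errors, a design density bounded above and below, and a known selection probability bounded below. For $1<p<\infty$, the best worst-case value of $\mathbb E\int|\widehat g-g|^p$ is of exact order
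$$n^{-p\gamma/(2\gamma+1)},\qquad \gamma=\min\Big\{\beta,\ \sum_{i=1}^k(p-1)^{-i}\Big\}.$$
Under squared error, therefore, $\lceil\beta\rceil$ bandwidths are necessary and sufficient for the classical rate. The lower bound also holds with estimated selection probabilities. The estimator that attains it needs no threshold and only $\max(p,2)$ error moments.

**Mathematics Subject Classification.** 62G08, 62G20, 62C20.

**Keywords and phrases:** Jump-preserving estimation, minimax lower bound, bandwidth, inverse probability weighting, missing data.

## 1. Introduction

Consider the regression model
$$Y=g(X)+\varepsilon,\tag{1.1}$$
where $X$ has a density $f_X$ on $[0,1]$, the error $\varepsilon$ is centred and independent of $X$, and $g$ is smooth apart from finitely many jumps of unknown positions and sizes.

One approach to this model first locates the jumps and then smooths between them (Müller [1]). Little need be lost in this way: in white noise, Oudshoorn [2] showed that jumps do not even change Pinsker's constant. A second approach works point by point. It computes left, right and centred fits at $x$ and lets the data decide among them; see McDonald and Owen [3], Qiu [4] and Gijbels *et al.* [5]. The methods of [4, 5] use a single bandwidth. At the other extreme, Spokoiny [6] chooses at each point from a large family of windows and obtains optimal rates up to logarithmic factors.

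The earlier work closest to ours is that of Arias-Castro and Donoho [7]. For piecewise Lipschitz curves, they proved that the running mean and the running median have worst-case mean squared error of order $n^{-1/2}$. They also showed that two passes of medians at very different scales achieve $n^{-2/3}$ when the jumps are separated. The idea that a second, much finer scale helps is theirs. Related image filters were studied by Arias-Castro *et al.* [8] and Maleki *et al.* [9]. These lower bounds concern particular filters, and leave open what the best rule using a given number of scales can do.

Rabhi *et al.* [10] carried the method of [5] over to covariates missing at random. With $\delta=1$ when $X$ is observed and $\delta=0$ otherwise, they assume
$$\mathbb P(\delta=1\mid X,Y)=\pi(Y),\tag{1.2}$$
and weight the complete cases by $1/\pi$ or by an estimate of it. Wang *et al.* [11] and Efromovich [12] treat smooth curves under this kind of missingness. The bias and variance results of [10] are pointwise. The authors name two possible sources of improvement: the incomplete cases, and procedure parameters that vary over the design interval.

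This paper determines how far such procedures can be improved. We allow an arbitrary function of the local sums, the use of all responses, estimated weights, and $k$ prescribed bandwidths that may vary with $x$. For kernels that are compactly supported and polynomial near the origin on each side, and for Gaussian errors, no such estimator can exploit more smoothness than
$$\gamma_k=\sum_{i=1}^k(p-1)^{-i}\tag{1.3}$$
under $L^p$ loss. An explicit estimator exploits exactly this much when the jumps are separated jumps in level and $\pi$ is bounded below and known or well estimated. For squared error, $\gamma_k=k$. Thus, for the piecewise twice differentiable curves of [10], no one-bandwidth rule improves on $n^{-2/3}$, while two bandwidths give $n^{-4/5}$. To our knowledge, neither the lower bound over all rules nor the sufficiency of a bounded number of bandwidths for each $\beta$ was known.

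Section 2 defines the class of estimators and states the results. Section 3 illustrates the rates and Section 4 concludes. All proofs are in Appendix A.

## 2. Methodology and main results

We observe $n$ independent copies of $(\delta X,Y,\delta)$ and write $\mathcal Y=((Y_i,\delta_i))_{i\le n}$. Fix $p\in(1,\infty)$ and put
$$R_p(\widehat g,g)=\mathbb E\int_0^1|\widehat g(x)-g(x)|^p\,dx .$$

Let $\mathcal H(\beta,L)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, the last being Hölder of order $\beta-\lceil\beta\rceil+1$ with constant $L$. A function $g$ belongs to $\mathcal G^*=\mathcal G^*(\beta,L,J,\kappa)$ if there are points $0=s_0<\dots<s_{J'+1}=1$, with $J'\le J$ and spacings at least $\kappa$, such that $g$ coincides with some $g_i\in\mathcal H(\beta,L)$ on each $[s_i,s_{i+1})$. The subclass $\mathcal G$ of curves with *jumps in level* is obtained by requiring each $g_i-g_{i-1}$ to be constant. We always take $J\ge1$. The jumps may be arbitrarily small.

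### 2.1. The jump-preserving method and its extensions

The estimator of [10] computes weighted local linear fits $\widehat a_d(x)$ and weighted residual mean squares $\mathrm{WRMS}_d(x)$ with left, right and centred kernels $K_d$. It chooses among the fits by comparing the residual mean squares with each other and with a threshold. All these quantities are functions of the sums
$$\sum_{i=1}^n\frac{\delta_i}{\widehat\pi(Y_i)}\,Y_i^b\,u_i^lK_d(u_i),\qquad u_i=\frac{X_i-x}{h},\quad 0\le b,l\le2 .$$
We keep this structure and drop the particular rule.

**Definition 2.1.** Fix an integer $q\ge1$ and constants $a\in(0,1]$ and $A\ge1$. Choose:

- finitely many kernels $K$ vanishing outside $[-1,1]$, each a polynomial of degree at most $q$ on $(-a,0)$ and on $(0,a)$;
- non-random bandwidths $h_1(x),\dots,h_k(x)>0$;
- weights $\omega_i=\omega_i(x,\mathcal Y)$ satisfying
$$A^{-1}\le\omega_i\le Ae^{A|Y_i|}.\tag{2.1}$$

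We call $\widehat g$ a *$k$-bandwidth estimator* if $\widehat g(x)$ is a measurable function of $x$, of $\mathcal Y$, of the sums
$$\sum_{i=1}^n\delta_i\omega_iY_i^b\,K\Big(\frac{X_i-x}{h_j(x)}\Big),\qquad 0\le b\le q,\quad 1\le j\le k,\tag{2.2}$$
and of the index sets of the complete cases in $[x-h_j(x),x)$ and in $[x,x+h_j(x)]$. Everything except $k,q,a,A$ may depend on $n$.

With a uniform, triangular, Epanechnikov or biweight kernel and prescribed parameters, the estimators of [4, 5, 10] are one-bandwidth estimators. So are rules built from one-sided running medians at one window width. Condition (2.1) holds for a logistic $\widehat\pi$ fitted over a compact parameter set, and for any $\widehat\pi$ computed from $\mathcal Y$ and truncated away from zero. Methods that locate the jumps by comparing sums at different points lie outside the class, as does the two-pass filter of [7].

### 2.2. The lower bound

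Put $\gamma=\min(\beta,\gamma_k)$, with $\gamma_k$ as in (1.3), and $\bar p=\max(p,2)$. We use the following assumptions.

**(A1)** $0<c_X\le f_X\le C_X$ on $[0,1]$. We write $\kappa_0=c_X/(3C_X)$.

**(A2)** $\varepsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $\pi$ is measurable and everywhere positive.

**(A3)** $\mathbb E|\varepsilon|^{\bar p}<\infty$ and $\pi\ge\pi_0>0$. An estimator $\widehat\pi$ with values in $[\pi_0,1]$ is computed from $\mathcal Y$ and satisfies, uniformly over the class of curves,
$$\mathbb E\sup_y|\widehat\pi(y)-\pi(y)|^{\bar p}=O\big(n^{-\bar p\gamma/(2\gamma+1)}\big).$$

**Remark 2.2.** Assumption (A2) is used only for lower bounds, in which the estimator may know $f_X$, $\sigma$ and $\pi$. It includes complete data. Assumption (A3) is used only for the upper bound, and allows $\widehat\pi=\pi$.

**Theorem 2.3.** *Assume (A1), (A2) and $\kappa\le\kappa_0$. There is $c>0$ such that, for all large $n$, every $k$-bandwidth estimator satisfies*
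$$\sup_{g\in\mathcal G}R_p(\widehat g,g)\ge c\,n^{-p\gamma/(2\gamma+1)}.$$
*The bound $c\,n^{-p\gamma_k/(2\gamma_k+1)}$ holds already over step functions with one jump.*

To explain the exponent, define
$$G_0=0,\quad G_j=1+(p-1)G_{j-1},\qquad N=n^{\frac{2\gamma}{2\gamma+1}},\quad N_j=N^{G_j/G_k},\quad r_j=\frac{N_j}{n}.\tag{2.3}$$
Then $N_0=1$, $N_k=N$, $N_j/N_{j-1}\to\infty$ and $r_k^\gamma=N^{-1/2}$. Since $n=N^{1+1/(2\gamma)}$ and $1/\gamma_k=p-2+1/G_k$,
$$n^{-1}N_j^{1/2}N_{j-1}^{-(p-1)/2}=n^{-1}N^{1/(2G_k)}\le N^{-p/2},\tag{2.4}$$
with equality when $\gamma=\gamma_k$.

Suppose that no bandwidth lies between $r_{j-1}$ and $r_j$. A jump of size $N_{j-1}^{-1/2}$ is then too small for the narrow windows to detect. The wide windows detect it, but cannot tell on which side of $x$ it lies when it is within $(N_jN_{j-1})^{1/2}/n$ of $x$. The resulting loss is the left side of (2.4). If instead no bandwidth exceeds $r_k$, the variance alone costs $N^{-p/2}$. There are $k+1$ ranges to cover and only $k$ bandwidths.

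The main work is to show that the sums (2.2), known with infinite precision, hold no further information about the side of the jump.

### 2.3. An estimator that attains the bound

Let $\ell=\lceil\gamma\rceil-1$, $z(u)=(1,u,\dots,u^\ell)^\top$, $r=r_k$ and $\omega_i=1/\widehat\pi(Y_i)$. For each side $e\in\{-1,+1\}$, let $\widehat P_e$ be the polynomial of degree at most $\ell$ that minimises
$$\sum_{i=1}^n\delta_i\omega_i\{Y_i-P(X_i)\}^2\,\mathbf 1\{r<e(X_i-x)\le2r\}.$$
Set $\widehat P_e=0$ if the minimiser is not unique. This fit leaves out the observations next to $x$. We use those observations to check it at every scale:
$$M_{e,j}=\frac1{N_j}\sum_{i=1}^n\delta_i\omega_i\{Y_i-\widehat P_e(X_i)\}\,z\Big(\frac{e(X_i-x)}{r_j}\Big)\mathbf 1\{0<e(X_i-x)\le r_j\},$$
$$D_e=\sum_{j=1}^kN_j^{1/2}\,|M_{e,j}|.$$
Let $\widehat e$ minimise $D_e$, except that $\widehat e=+1$ for $x<2r$ and $\widehat e=-1$ for $x>1-2r$. Define
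$$\widetilde g(x)=\widehat P_{\widehat e}(x),\quad\text{truncated to }[-L,L].\tag{2.5}$$
This is a $k$-bandwidth estimator with $h_j=2r_j$, $a=1/2$, $q=\max(1,2\ell)$ and $A=1/\pi_0$.

**Theorem 2.4.** *Assume (A1), (A3) and $\kappa\ge5r$. Then*
$$\sup_{g\in\mathcal G}R_p(\widetilde g,g)\le CJ\,n^{-p\gamma/(2\gamma+1)},$$
*where $C$ does not depend on $n$, $J$ or $\kappa$. If $\beta\le2$ and $p\le2$, the same bound holds over $\mathcal G^*$, where the slope may jump as well.*

The two theorems match without logarithmic factors.

**Corollary 2.5.** *Assume (A1) and (A2), with $\pi\ge\pi_0>0$ known. Fix $J$, $\kappa\le\kappa_0$, $q\ge\max(1,2\ell)$, $a\le1/2$ and $A\ge1/\pi_0$. The minimax risk over $\mathcal G$ among $k$-bandwidth estimators is of order $n^{-p\gamma/(2\gamma+1)}$.*

*Consequently, the rate $n^{-p\beta/(2\beta+1)}$ is attainable if and only if $\gamma_k\ge\beta$. For $p=2$ the least such $k$ is $\lceil\beta\rceil$. For $p\ne2$ it is*
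$$\left\lceil\frac{\log\{1+(2-p)\beta\}}{\log\{1/(p-1)\}}\right\rceil$$
*if $(p-2)\beta<1$, and no such $k$ exists otherwise.*

### 2.4. Choice of procedure parameters

In [10] the bandwidth and threshold are chosen by cross-validation. This uses all the observed covariates, so the resulting estimator is not covered by Theorem 2.3. The next theorem shows that global tuning does not remove the barrier once the number of jumps is logarithmic in the number of candidates. It applies even to an oracle that knows $g$.

**Theorem 2.6.** *Assume (A1) and (A2). Let $\widehat g_1,\dots,\widehat g_M$ be $k$-bandwidth estimators with the same $q,a,A$, whose bandwidths do not depend on $x$ and are at most $\bar h$. Let $M,J,\kappa,\bar h$ depend on $n$, with*
$$J\ge128(k+1)^2\log(2M),\qquad J\big(\bar h+n^{-1/(2\gamma_k+1)}\big)\to0,\qquad\kappa\le\kappa_0/J .$$
*Then, for some $c>0$ and all large $n$,*
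$$\sup_{g\in\mathcal G}\ \mathbb E\min_{\theta\le M}\int_0^1|\widehat g_\theta-g|^p\ge c\,n^{-p\gamma_k/(2\gamma_k+1)}.$$

For example, take $p=\beta=2$, a prescribed grid of polynomial size with bandwidths $o(1/\log n)$, $J$ a large multiple of $\log n$, and $\kappa=\kappa_0/J$. The best one-bandwidth candidate has worst-case risk at least of order $n^{-2/3}$. Under (A3), estimator (2.5) with $k=2$ has risk $O(n^{-4/5}\log n)$ on the same class.

## 3. Numerical illustration

Table 1 evaluates (1.3); no simulation is involved. The usable smoothness grows geometrically in $k$ for $p<2$ and linearly for $p=2$. For $p>2$ it stays below $1/(p-2)$, and the exponent $p\gamma_k/(2\gamma_k+1)$ increases to one.

**Table 1.** The largest smoothness $\gamma_k$ that $k$ bandwidths can exploit.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $p=3/2$ | 2 | 6 | 14 | 30 |
| $p=2$ | 1 | 2 | 3 | 4 |
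| $p=3$ | 1/2 | 3/4 | 7/8 | 15/16 |

For $p=\beta=k=2$, estimator (2.5) uses the scales $n^{-3/5}$ and $n^{-1/5}$. Its risk $n^{-4/5}$ balances three effects:

1. A jump of size one is misplaced over a band of width $n^{-4/5}$.
2. A jump of size $n^{-1/5}$ is misplaced over a band of width $n^{-2/5}$.
3. Away from the jumps, the error is of order $n^{-2/5}$.

## 4. Conclusion

Within the class of Definition 2.1, the worst-case rate is governed by the number of bandwidths. A better selection rule, a better estimate of $\pi$, the responses of the incomplete cases and a prescribed variable bandwidth cannot take it past Theorem 2.3.

Several questions remain. The lower bounds do not cover Gaussian kernels, or bandwidths chosen locally from the covariates. The upper bound needs separated jumps and knowledge of $\beta$. When $\beta>2$ or $p>2$, it is stated only for jumps in level, and we do not know whether jumps in derivatives change the exponent.

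## Appendix A. Proofs of technical results

Below, $c$ and $C$ are positive constants that do not depend on $n,x,g,J,\kappa,M$. We write $\mathrm{TV}$ for the total variation distance between laws, and $f_\mu$ for the $\mathcal N(\mu,\sigma^2)$ density. For $|\mu|,|\mu'|\le1$,
$$\int\frac{(f_{\mu'}-f_\mu)^2}{f_\mu}=e^{(\mu-\mu')^2/\sigma^2}-1\le C(\mu-\mu')^2.\tag{A.1}$$
By Pinsker's inequality, $n$-fold product laws satisfy $\mathrm{TV}\le(n\chi^2/2)^{1/2}$, where $\chi^2$ is the divergence for one observation.

For $I\subset[0,1]$, the *record* $\mathcal R_I$ is the list $((X_i,Y_i,\delta_i))_{i\le n}$ in which $X_i$ is replaced by a blank whenever $X_i\in I$. Outside $I$ it shows even the covariates of the incomplete cases. Put $v(u)=(u,\dots,u^q)$, $\psi(y)=(1,y,\dots,y^q)$ and $u_0=1/(2q+2)$.

### A.1 Three lemmas

The first lemma uses the classical device of splitting a smooth component off each summand; see [13]. Given $\Lambda\ge1$, call a random vector a *block* if it has the form
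$$F=\sum_{l=1}^q\sum_{b=0}^qw_{lb}\,\psi(y_{lb})\otimes v(U_{lb})\in\mathbb R^{q(q+1)}.$$
Here $w_{lb}\in[\Lambda^{-1},\Lambda]$ and $y_{lb}\in[2b,2b+1]$ are non-random, and the $U_{lb}$ are independent with densities at least $\Lambda^{-1}$ on $(u_0,1)$.

**Lemma A.1.** *Let $T$ be the sum of $B\ge0$ independent blocks and a further independent vector. For every fixed $\xi$,*
$$\mathrm{TV}(T,T+\xi)\le C(1+|\xi|)(B+1)^{-1/2},$$
*where $C$ depends only on $q$ and $\Lambda$.*

*Proof.* Regard $F$ as a function of $(U_{lb})$. At the point $U_{lb}=u_l:=l/(q+1)$, its Jacobian has columns $w_{lb}\psi(y_{lb})\otimes v'(u_l)$. By the Vandermonde formula, the $v'(u_l)$ form a basis of $\mathbb R^q$, and for each $l$ the $\psi(y_{lb})$ form a basis of $\mathbb R^{q+1}$. Hence the Jacobian is invertible. By compactness, its inverse and the first two derivatives of $F$ are bounded uniformly in $(w_{lb},y_{lb})$.

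By the inverse function theorem, $F$ maps a neighbourhood of this point in $(u_0,1)^{q(q+1)}$ bijectively onto a ball of fixed radius, with some centre $F^\circ$. On this ball, the law of $F$ dominates a fixed multiple of Lebesgue measure. Choose a compactly supported vector $Z$ whose density has a Lipschitz square root and whose support is small enough. Then, for a fixed $\lambda>0$, the law of every block dominates $\lambda$ times the law of $F^\circ+Z$.

We may therefore generate each block as $F^\circ+Z$ with probability $\lambda$, and from a remainder law otherwise. Condition on these choices. Then $T$ contains $B'\sim\mathrm{Bin}(B,\lambda)$ independent copies of $Z$. If $B'\ge1$, shifting each copy by $\xi/B'$ shifts $T$ by $\xi$. The squared Hellinger distance of this shift is at most $B'\cdot C|\xi/B'|^2$. So the conditional distance is at most $C(1+|\xi|)(1+B')^{-1/2}$, and this also holds when $B'=0$. Finally, $\mathbb E(1+B')^{-1}\le\{\lambda(B+1)\}^{-1}$, and Jensen's inequality completes the proof. $\square$

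**Lemma A.2.** *Assume (A1) and (A2). Let $[x,x+H]\subset[0,1]$ and $0<r',t\le u_0H$. Suppose that $g=\mu$ on $(x,x+H)$, that $g^\dagger=\mu'$ on $(x,x+t)$, and that $g^\dagger=g$ almost everywhere else, where $|\mu|,|\mu'|\le1$. Put $d=|\mu-\mu'|$ and $I=(x+r',x+H)$. For weights that are functions of $\mathcal R_I$ and satisfy (2.1), let*
$$T=\sum_{X_i\in I}\delta_i\omega_i\,\psi(Y_i)\otimes v(U_i),\qquad U_i=\frac{X_i-x}{H}.$$
*Then the laws of $(\mathcal R_I,T)$ under $g$ and $g^\dagger$ are at total variation distance at most*
$$C\Big\{d\sqrt{nr'}+dt\sqrt{n/H}+\frac1{nH}\Big\}.$$
*The same holds after reflection about $x$.*

*Proof.* Let $P$ and $Q$ be the laws under $g$ and $g^\dagger$. We have
$$\mathrm{TV}(P_{\mathcal R_I,T},Q_{\mathcal R_I,T})\le\mathrm{TV}(P_{\mathcal R_I},Q_{\mathcal R_I})+\mathbb E_P\,\mathrm{TV}(P_{T\mid\mathcal R_I},Q_{T\mid\mathcal R_I}).\tag{A.2}$$
Put $\varrho=f_{\mu'}/f_\mu$ and $\tau=\mathbb P(X<x+t\mid X\in I)$. By (A1), $\tau\le Ct/H$.

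*The record.* For one entry, the likelihood ratio is $\varrho(Y)$ if $x<X\le x+\min(r',t)$. It is $1+\tau\{\varrho(Y)-1\}$ if $X$ is blank, and one otherwise. The selection probability cancels. By (A.1),
$$\chi^2\le Cd^2(r'+H\tau^2)\le Cd^2(r'+t^2/H).$$
This bounds the first term of (A.2) as required.

*The conditional laws.* Given $\mathcal R_I$, the weights are fixed and the blank $U_i$ are independent. Under $P$ they have a common density $\nu$, proportional to $f_X(x+Hu)$ on $(r'/H,1)$. Under $Q$, with $\varrho_i=\varrho(Y_i)$, the density of $U_i$ is
$$\nu_i(u)=\nu(u)\,\frac{1+(\varrho_i-1)\mathbf 1\{u<t/H\}}{1+\tau(\varrho_i-1)} .$$
Therefore
$$\mathrm{TV}(\nu,\nu_i)=\frac{\tau(1-\tau)|\varrho_i-1|}{1+\tau(\varrho_i-1)}\le\tau|\varrho_i-1|.$$
If $Y_i\in[0,2q+1]$, both densities are bounded below on $(u_0,1)$, and $\omega_i$ is bounded above and below.

Let $n_b$ count the blank complete cases with $Y_i\in[2b,2b+1]$. These cases can be grouped into $B=\min_{0\le b\le q}\lfloor n_b/q\rfloor$ disjoint blocks. Since $\pi>0$, each $n_b$ is binomial under $P$ with mean at least $cnH$. We may assume that $nH$ exceeds a large constant, as the lemma is trivial otherwise. Chebyshev's inequality then gives
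$$P(B<cnH)\le C/(nH).\tag{A.3}$$

*Changing one observation at a time.* Suppose $B\ge1$. Replace $\nu$ by $\nu_i$ for one blank index after another. At step $i$, write
$$T=\delta_i\omega_i\psi(Y_i)\otimes v(U_i)+T_{-i}.$$
The vector $T_{-i}$ is independent of $U_i$ and contains at least $B-1$ blocks. The laws $\nu$ and $\nu_i$ share a common part of mass $1-\mathrm{TV}(\nu,\nu_i)$. Two values of $U_i$ shift $T$ by at most $C\omega_i|\psi(Y_i)|$ relative to each other. By Lemma A.1, step $i$ therefore changes the law of $T$ by at most
$$C\,\tau|\varrho_i-1|\,\{1+\omega_i|\psi(Y_i)|\}\,B^{-1/2}.$$
By (2.1), (A.1) and the Cauchy–Schwarz inequality,
$$\mathbb E_P\sum_{X_i\in I}|\varrho_i-1|\{1+\omega_i|\psi(Y_i)|\}\le CnHd.$$
Together with (A.3), this bounds the second term of (A.2) by
$$C\frac tH\,\frac{nHd}{\sqrt{nH}}+\frac C{nH}.$$
The reflected statement has the same proof. $\square$

For the rest of this subsection, and in Sections A.2 and A.4, the quantities (2.3) are taken with $\gamma_k$ in place of $\gamma$. Thus (2.4) is an equality. Define the $k+1$ disjoint ranges
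$$\mathcal I_j=(r_{j-1},r_j)\quad(1\le j\le k),\qquad\mathcal I_{k+1}=(r_k,\infty).$$
Any $k$ bandwidths leave one of them empty. A similar use of a fixed grid appears in lower bounds for batched bandits [14].

To each range we attach a summary $Z_j(x)$ of the data.

- For $j\le k$, let $I^+=(x+r_{j-1},x+ar_j)$ and let $I^-$ be its reflection about $x$. The summary consists of the list $((X_i,Y_i,\delta_i))$, with $X_i$ replaced by the sign $\pm$ when $X_i\in I^\pm$, and the two vectors
$$T^\pm=\sum_{X_i\in I^\pm}\delta_i\omega_i\,\psi(Y_i)\otimes v\Big(\frac{|X_i-x|}{ar_j}\Big).$$
The weights may be any functions of this list that satisfy (2.1).
- For $j=k+1$, fix an interval $\Gamma\subset[0,1]$ and let $Z_{k+1}(x)=\mathcal R_{\Gamma\setminus[x-r_k,x+r_k]}$. Write $x_\Gamma$ for the median of $X$ given $X\in\Gamma$. By (A1), it is at distance at least $\kappa_0|\Gamma|$ from both ends of $\Gamma$.

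*If $\mathcal I_j$ contains no bandwidth at $x$, then $\widehat g(x)$ is a function of $Z_j(x)$.* This is clear for $j=k+1$. For $j\le k$, a window with $h\le r_{j-1}$ contains no hidden covariate. If $h\ge r_j$, each hidden covariate satisfies $|X_i-x|<ah$, so the index sets are known. Moreover, $K((X_i-x)/h)$ is then a polynomial of degree at most $q$ in $|X_i-x|$ on each of $I^\pm$. Hence (2.2) can be computed from the list and $T^\pm$.

Put $\eta=1/\{4(k+1)\}$ and, for a constant $c_1$,
$$d_j=c_1N_{j-1}^{-1/2},\qquad t_j=\frac{(N_jN_{j-1})^{1/2}}n,\qquad\rho=c_1N^{-1/2}.$$
By (2.4),
$$d_j^pt_j=\rho^p=c_1^pN^{-p/2}.\tag{A.4}$$

**Lemma A.3.** *Assume (A1) and (A2). There is $c_1\in(0,\min(1,L)]$ such that, for all large $n$, the laws of $Z_j(x)$ under two regression functions are within $\eta$ in total variation in each of the following cases.*

*(i) $j\le k$ and $0<t\le t_j$. The functions agree outside $[x-r_j,x+r_j]\subset[0,1]$, and on this interval they equal $d_j\mathbf 1\{\cdot\ge x-t\}$ and $d_j\mathbf 1\{\cdot\ge x+t\}$.*

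*(ii) $j=k+1$. The functions agree outside $\Gamma$ and equal $\pm\rho\,\mathrm{sign}(\cdot-x_\Gamma)$ on $\Gamma$, and $[x-r_k,x+r_k]$ lies in $\Gamma$ on one side of $x_\Gamma$.*

*Proof.* (i) Compare each function with the one whose jump is at $x$. The summary $Z_j(x)$ is a function of $(\mathcal R_{I^+},T^+)$, and also of $(\mathcal R_{I^-},T^-)$. Apply Lemma A.2 on each side with $H=ar_j$ and $r'=r_{j-1}$. Its conditions hold for large $n$ because $N_{j-1}/N_j\to0$. The total distance is at most $C(c_1+1/N_j)$, which is at most $\eta$ for small $c_1$ and large $n$.

(ii) Let $w_0$ be the design probability of each half of $\Gamma$, and $w\le w_0$ that of the window. Up to interchanging the two functions, the blank entries have response subdensities
$$w_0f_{-\rho}+(w_0-w)f_\rho\qquad\text{and}\qquad w_0f_\rho+(w_0-w)f_{-\rho}.$$
These differ by $w(f_\rho-f_{-\rho})$. Adding the contribution of the window and using (A.1), we get $\chi^2\le C(w+w^2/w_0)\rho^2\le Cr_k\rho^2$. The distance is at most $C\rho N^{1/2}=Cc_1$. $\square$

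### A.2 Proof of Theorem 2.3

*Proof.* Let $\mathcal B_j$ be the set of $x\in[2/5,3/5]$ at which $\mathcal I_j$ contains no bandwidth. These sets cover $[2/5,3/5]$, so some $\mathcal B_j$ has measure at least $1/\{5(k+1)\}$.

Suppose first that $j\le k$. The functions $g_s=d_j\mathbf 1\{\cdot\ge s\}$, $s\in[1/3,2/3]$, belong to $\mathcal G$. For $x\in\mathcal B_j$ and $0<t\le t_j$, we have $g_{x-t}(x)=d_j$ and $g_{x+t}(x)=0$. Lemma A.3(i) gives
$$\mathbb E_{g_{x-t}}|\widehat g(x)-d_j|^p+\mathbb E_{g_{x+t}}|\widehat g(x)|^p\ge(1-\eta)(d_j/2)^p.$$
By Fubini's theorem and (A.4),
$$\int_{1/3}^{2/3}R_p(\widehat g,g_s)\,ds\ge|\mathcal B_j|\,t_j(1-\eta)(d_j/2)^p\ge cN^{-p/2}.$$

If $j=k+1$, take $\Gamma=[0,1]$ and $g^\pm=\pm\rho\,\mathrm{sign}(\cdot-x_\Gamma)$, which belong to $\mathcal G$. Lemma A.3(ii) applies at every $x\in\mathcal B_{k+1}$ with $|x-x_\Gamma|>r_k$. Hence
$$R_p(\widehat g,g^+)+R_p(\widehat g,g^-)\ge(|\mathcal B_{k+1}|-2r_k)(1-\eta)\rho^p\ge cN^{-p/2}.$$
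Since $N^{-p/2}=n^{-p\gamma_k/(2\gamma_k+1)}$, the statement about step functions follows.

It remains to recall the classical bound $cn^{-p\beta/(2\beta+1)}$, which holds for all estimators even with complete data [15]. Take $b^{-1}=\lceil n^{1/(2\beta+1)}\rceil$ disjoint smooth bumps of width $b$ and height $c_2b^\beta$, each present or absent. For small $c_2$, all the resulting curves lie in $\mathcal H(\beta,L)$. Curves differing in one bump have Kullback–Leibler divergence at most $Cc_2^2nb^{2\beta+1}\le Cc_2^2$. Assouad's lemma [16, Section 2.7] gives risk at least $cb^{p\beta}$. The larger of the two bounds is the one claimed. $\square$

### A.3 Proof of Theorem 2.4 and Corollary 2.5

*Proof.* Here (2.3) is used with $\gamma=\min(\beta,\gamma_k)$. Fix $x$. Each smooth piece $g_i$ differs from its Taylor polynomial of degree $\ell$ at $x$ by at most $Cr^\gamma=CN^{-1/2}$ within distance $2r$ of $x$.

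*Step 1: the stochastic error.* Let $I$ be one of the windows used at $x$, and let $r_j$ be its length. With $U_i=e(X_i-x)/r_j$, the estimator uses the averages
$$S=\frac1{N_j}\sum_{X_i\in I}\delta_i\omega_iU_i^lY_i^b,\qquad l\le2\ell,\quad b\in\{0,1\}.$$
Let $\bar S=r_j^{-1}\mathbb E[U^lg(X)^b\mathbf 1\{X\in I\}]$. If $\omega_i=1/\pi(Y_i)$, then $\mathbb ES=\bar S$ by (1.2). The summands have second and $\bar p$-th absolute moments at most $Cr_j$, and $N_j\ge1$. Rosenthal's inequality gives $\|S-\bar S\|_{\bar p}\le CN_j^{-1/2}$.

Replacing $\pi$ by $\widehat\pi$ changes $S$ by at most $C\|\widehat\pi-\pi\|_\infty V$, where $V=N_j^{-1}\sum_{X_i\in I}(1+|Y_i|)$. We have $\mathbb EV\le C$, $\|V-\mathbb EV\|_{\bar p}\le CN_j^{-1/2}$ and $\|\widehat\pi-\pi\|_\infty\le1$. By (A3), the change has $L^{\bar p}$ norm at most $CN^{-1/2}+CN_j^{-1/2}$.

Summing over the finitely many averages, we find that
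$$\zeta=1+\sum N_j^{1/2}|S-\bar S|\qquad\text{satisfies}\qquad\mathbb E\zeta^{\bar p}\le C.$$
For a small constant $c_3$, let $\mathcal E=\{\zeta\le c_3N^{1/2}\}$. Then $\mathbb P(\mathcal E^c)\le CN^{-p/2}$. Because $\widetilde g$ is truncated, $\mathcal E^c$ contributes at most $CN^{-p/2}$ to the risk at $x$. From now on we work on $\mathcal E$.

By (A1), the Gram matrices defining $\widehat P_e$ have eigenvalues bounded below on $\mathcal E$. Hence $\widehat P_e$ has bounded coefficients as a polynomial in $(y-x)/r$, and therefore also in $(y-x)/r_j$. It follows that
$$\Big|M_{e,j}-\int_0^1z(u)\,\big\{(g-\widehat P_e)f_X\big\}(x+er_ju)\,du\Big|\le C\zeta N_j^{-1/2}.\tag{A.5}$$
If $g=g_i$ on the window used to fit $\widehat P_e$, subtracting the Taylor polynomial of $g_i$ in the normal equations gives
$$|\widehat P_e(y)-g_i(y)|\le C\zeta N^{-1/2}\qquad\text{for }y\in[0,1],\ |y-x|\le2r.\tag{A.6}$$

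*Step 2: the choice of side.* If no jump is within $2r$ of $x$, (A.6) bounds the error by $C\zeta N^{-1/2}$ for either choice. This includes the boundary regions, since $\kappa\ge5r$.

Otherwise exactly one jump is within $2r$ of $x$. By symmetry, suppose that it is at $x+t$ with $0<t\le2r$. Let $g_-$ and $g_+$ be the pieces on its left and right, and put $\Delta=g_+-g_-$. The left windows contain no jump. By (A.5) and (A.6),
$$|\widehat P_{-1}(x)-g(x)|\le C\zeta N^{-1/2},\qquad D_{-1}\le C\zeta.$$
We need only consider the case $\widehat e=+1$. Then $D_{+1}\le D_{-1}\le C\zeta$, and (A.5) gives, for every $j$,
$$\Big|\int_0^1z(u)\,\big\{(g-\widehat P_{+1})f_X\big\}(x+r_ju)\,du\Big|\le C\zeta N_j^{-1/2}.\tag{A.7}$$

If $t>r$, then on $[x,x+r]$ we may replace $g$ by its Taylor polynomial in (A.7) with $j=k$. The matrix $\int_0^1zz^\top f_X(x+ru)\,du$ has eigenvalues bounded below. Hence the error at $x$ is again at most $C\zeta N^{-1/2}$.

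If $t\le r$, then (A.6) holds for $\widehat P_{+1}$ and $g_+$. The error at $x$ is at most $|\Delta(x)|+C\zeta N^{-1/2}$. With $\tau_j=\min(1,t/r_j)$, inequality (A.7) becomes
$$\Big|\int_0^{\tau_j}z(u)\,(\Delta f_X)(x+r_ju)\,du\Big|\le C\zeta N_j^{-1/2}.\tag{A.8}$$

*Step 3: jumps in level.* Let $\Delta$ be constant. The first coordinate of (A.8) gives $|\Delta|\le C\zeta/(\tau_jN_j^{1/2})$ for every $j$. Also $|\Delta|\le2L$ and $\zeta\ge1$. Therefore
$$|\Delta(x)|\le C\zeta\,\phi(t),\qquad\phi(t)=\min\Big\{1,\ \min_j\frac1{\tau_jN_j^{1/2}}\Big\}.\tag{A.9}$$
For $r_{j-1}<t\le r_j$, and for all $0<t\le r_1$ when $j=1$,
$$\phi(t)\le\min\{N_{j-1}^{-1/2},\,N_j^{1/2}/(nt)\}.$$
Integrating the $p$-th power of each minimum over $(0,\infty)$ and using (2.4), we obtain
$$\int_0^r\phi(t)^p\,dt\le\frac p{p-1}\sum_{j=1}^kn^{-1}N_j^{1/2}N_{j-1}^{-(p-1)/2}\le CN^{-p/2}.$$
Take $p$-th moments, integrate over $x$ and sum over the jumps. This gives $R_p(\widetilde g,g)\le CJN^{-p/2}$ on $\mathcal G$.

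*Step 4: the class $\mathcal G^*$, for $\beta\le2$ and $p\le2$.* If $\gamma\le1$, then $\Delta$ varies by at most $CN^{-1/2}$ on $[x,x+r]$. It can be replaced by $\Delta(x)$ in (A.8), and (A.9) follows.

Let $1<\gamma\le2$, so that $\ell=1$ and $|\Delta'|\le2L$. If $|\Delta(x)|\ge4Lt$, then $\Delta$ keeps its sign on $[x,x+t]$ and has modulus at least $|\Delta(x)|/2$ there. Again (A.9) follows.

Suppose finally that $|\Delta(x)|<4Lt$. Put $\tau=t/r$, $\alpha=(\Delta(x),t\Delta'(x))$ and $\lambda(u)=\alpha_1+\alpha_2u/\tau$. On $[0,\tau]$ we have $|\Delta(x+ru)-\lambda(u)|\le Ct^\gamma$. Take the inner product of the vector in (A.8), for $j=k$, with $(\alpha_1,\alpha_2/\tau)$. This yields
$$c\tau|\alpha|^2\le\int_0^\tau\lambda(u)^2f_X(x+ru)\,du\le C|\alpha|\zeta N^{-1/2}\tau^{-1}+C\tau|\alpha|t^\gamma.$$
Since $t^\gamma\le r^\gamma=N^{-1/2}$, we get $|\alpha|\le C\zeta r^\gamma\tau^{-2}$. Thus $|\Delta(x)|\le C\zeta\min(t,r^{2+\gamma}/t^2)$, and
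$$\int_0^\infty\min(t,r^{2+\gamma}/t^2)^p\,dt=Cr^{(2+\gamma)(p+1)/3}\le Cr^{\gamma p}=CN^{-p/2}.$$
The inequality holds because $\gamma(2p-1)\le2(p+1)$ when $\gamma\le2$ and $p\le2$. This proves Theorem 2.4.

Corollary 2.5 follows from Theorems 2.3 and 2.4 and from the identity $\gamma_k=\{(p-1)^{-k}-1\}/(2-p)$, valid for $p\ne2$. $\square$

### A.4 Proof of Theorem 2.6

*Proof.* Let $m=(k+1)\lfloor J/(2k+2)\rfloor$. Then $2m\le J$ and $m\ge32(k+1)^2\log(2M)$. Divide $[0,1]$ into equal cells $\Gamma_1,\dots,\Gamma_m$, and assign each type $j\in\{1,\dots,k+1\}$ to $m/(k+1)$ cells. Draw $g$ independently on the cells:

- On a cell of type $j\le k$, let $g=d_j\mathbf 1\{\cdot\ge s\}$, with $s$ uniform on the middle third of the cell.
- On a cell $\Gamma$ of type $k+1$, let $g=\pm\rho\,\mathrm{sign}(\cdot-x_\Gamma)$, with a fair random sign.

There are at most $2m$ jumps, with spacings at least $\kappa_0/m$, so $g\in\mathcal G$. Probabilities below include this prior.

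Define losses $W_l(\theta)\in[0,1]$ as follows. If $\Gamma_l$ has type $j\le k$, let $W_l(\theta)$ be the proportion of $x\in(s-t_j,s+t_j)$ at which $|\widehat g_\theta-g|\ge d_j/2$. If it has type $k+1$, consider its points farther than $\bar h+r_k$ from its ends and its median. For large $n$ these have measure at least $1/(2m)$. Let $W_l(\theta)$ be the proportion of them at which $|\widehat g_\theta-g|\ge\rho$. By (A.4),
$$\int_0^1|\widehat g_\theta-g|^p\ge\frac{cN^{-p/2}}m\sum_{l=1}^mW_l(\theta).\tag{A.10}$$

Let $\mathcal F$ be generated by $\mathcal Y$ and the cell labels of all the $X_i$. Given $\mathcal F$, the joint density of the prior parameters and the covariates factorises over the cells. Since $J(\bar h+r_k)\to0$, all windows entering $W_l(\theta)$ lie in $\Gamma_l$ for large $n$. Hence, for each $\theta$, the losses $W_1(\theta),\dots,W_m(\theta)$ are independent given $\mathcal F$.

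Let $\theta^*$ be an $\mathcal F$-measurable minimiser of $\sum_l\mathbb E[W_l(\theta)\mid\mathcal F]$. Hoeffding's lemma and the usual bound on the expected maximum of $M$ sub-Gaussian variables give
$$\mathbb E\min_\theta\sum_lW_l(\theta)\ge\sum_l\mathbb EW_l(\theta^*)-\sqrt{\tfrac12m\log M}.\tag{A.11}$$

Let $E_j\in\mathcal F$ be the event that $\mathcal I_j$ is the first range containing no bandwidth of $\widehat g_{\theta^*}$. These $k+1$ events partition the sample space. Fix a cell $\Gamma_l$ of type $j$, and a point $x$ entering its loss. The hidden sets in $Z_j(x)$ lie in $\Gamma_l$, where for $j=k+1$ we take $\Gamma=\Gamma_l$. So $\theta^*$, its weights and $E_j$ are functions of the list in $Z_j(x)$. On $E_j$, the value $\widehat g_{\theta^*}(x)$ is a function of $Z_j(x)$. Lemma A.3 therefore applies, first conditionally on the other cells and then after averaging over them.

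For $j\le k$, let $P_s$ denote probability given the jump position $s$ in $\Gamma_l$, and put
$$\chi(s,x)=P_s\big(E_j,\ |\widehat g_{\theta^*}(x)-g(x)|\ge d_j/2\big).$$
If $0<t\le t_j$ and both $s$ and $s+2t$ lie in the middle third, Lemma A.3(i) gives
$$\chi(s,s+t)+\chi(s+2t,s+t)\ge P_s(E_j)-\eta.$$
Average over $s$ and $t$. The excluded values of $s$ have prior probability at most $6mt_j$, which is at most $\eta$ for large $n$. Hence
$$\mathbb EW_l(\theta^*)\ge\tfrac12\{\mathbb P(E_j)-2\eta\}.$$
For $j=k+1$, the same inequality follows from Lemma A.3(ii) by averaging over the sign and over $x$.

Summing over the cells,
$$\sum_l\mathbb EW_l(\theta^*)\ge\frac m{2(k+1)}\{1-2(k+1)\eta\}=\frac m{4(k+1)}.$$
By the choice of $m$, the last term of (A.11) is at most $m/\{8(k+1)\}$. Now (A.10) shows that the prior mean of $\mathbb E\min_\theta\int|\widehat g_\theta-g|^p$ is at least $cN^{-p/2}$, which proves the theorem. $\square$
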